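# Recursive orthogonality by pairwise cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many causal parameters are identified by a chain of regressions, each of which supplies the outcome for the next. Chernozhukov, Newey, Singh, and Syrgkanis show that recursive Riesz representers turn any such formula into a Neyman orthogonal estimating equation. This note proves their theorem, in full generality, in one paragraph. Once its brackets are removed, the estimating equation is an alternating sum, and each nuisance function appears in two neighboring terms that cancel. As a secondary contribution, the note gives an elementary proof of their error bound for the estimated representers.

## 1 Introduction

Long term effects, mediated effects, and effects of treatment sequences are all identified by nested regressions. When the regressions are fitted by machine learning, inference calls for an estimating equation that is insensitive to small errors in each of them. Chernozhukov, Newey, Singh, and Syrgkanis (2022), henceforth CNSS, construct such an equation for a general class of parameters. Their main result, Theorem 1, states that it identifies the parameter and is Neyman orthogonal. Numbering throughout refers to their July 2026 draft.

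For a concrete case, take a treatment effect $\theta_0$ identified through surrogate outcomes. There are two regressions and two Riesz representers. When multiplied out, the estimating equation has five terms, and at the true functions it reads
$$
\theta_0-\theta_0+\theta_0-\theta_0+\theta_0 .
$$
Each of the four functions occurs in the two terms on either side of one sign. Changing that function moves those two terms by the same amount, so the total stays at $\theta_0$.

The primary contribution of this note is that this observation is a complete proof, for any number of periods and any changes of measure. The proof computes no derivative, expands no bias, and does not use linearity of the time-varying formulas. One step covers identification, the regressions, and the representers. The mixed bias formula of CNSS then follows from the theorem, with no separate telescoping argument.

The secondary contribution concerns Theorem 2 of CNSS, which bounds the error of the estimated representers. Their proof imports a localized concentration lemma (Foster and Syrgkanis, 2023), which rests on Talagrand's inequality and a peeling argument. The proof here imports only symmetrization and contraction. It gives explicit constants and removes their lower bound on the critical radius.

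### 1.1 Related work

The estimating equation, the recursive representers, and their estimator are due to CNSS, who generalize Bang and Robins (2005). Their proof of Theorem 1 is already elementary. It checks identification and then computes three pathwise derivatives: for a representer, for the first regression, and for a later regression. A second, independent calculation gives the mixed bias property, a notion due to Rotnitzky et al. (2021).

Later treatments take other routes. Rutgers and Singh (2026) deduce orthogonality from the mixed bias formula, which they quote from CNSS. They also record that the intermediate expressions between the regression formula and the weighting formula all equal $\theta_0$, and that chain of equalities reappears below. Luedtke (2024) and Balkus et al. (2026) differentiate the parameter with respect to the data distribution. This takes more machinery, and it also establishes efficiency, which Theorem 1 does not assert.

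The closest argument, and the shortest earlier one that I know, comes from off-policy evaluation. Tang et al. (2020) write a doubly robust estimator as two estimators minus a bridge term, and they recognize it as a Lagrangian. Bennett et al. (2023) use the same primal and dual structure for inverse problems. Adapted to the present setting, that argument groups the terms by representer to obtain one invariance, and then regroups the whole sum by regression to obtain another. The proof below leaves the sum ungrouped and inspects two neighboring terms. The saving over the Lagrangian argument is small, since that argument is itself short. The principle that robustness implies orthogonality is standard; see Chernozhukov, Escanciano, et al. (2022).

For the error bound, I borrow rescaling in star-shaped classes from Bartlett et al. (2005), and the separation of quadratic and linear terms from Mendelson (2015). The concentration step adapts the coordinatewise induction of Maurey (1991). Samson (2007) develops that method for suprema of empirical processes, and Panchenko (2003) gives another short route to such bounds. The resulting Lemma B.2 is a version of the inequality of Talagrand (1996), and I do not claim it as new.

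Section 2 recalls the class of parameters. Section 3 treats orthogonality, and Section 4 treats the error bound. Section 5 concludes. The proof of the main theorem is Appendix A.1, which is independent of the other appendices.

## 2 Recursive identification

### 2.1 A leading model

**Example 1** (Surrogate formula). An experiment records covariates $X$, a treatment $D$, and surrogates $S$. An observational study records $X$, $S$, and a long term outcome $Y$. In the surrogacy model of Athey et al. (2025), the average treatment effect is
$$
\theta_0=\mathbb E\{f_1(X,1)-f_1(X,0)\},\qquad f_1(X,D)=\mathbb E_{\rm exp}\{f_2(X,S)\mid X,D\},\qquad f_2(X,S)=\mathbb E_{\rm obs}(Y\mid X,S).
$$

### 2.2 Previous work: A chain of regressions

**Definition 1** (Recursive functional; CNSS). Let $V$ collect the observed variables, including an outcome $Y$, and fix $T\ge1$. Let $\mathbb E_0,\dots,\mathbb E_T$ be expectations under possibly different measures. For $t=1,\dots,T$, let $H_t$ be conditioning variables, and let $m_t(V,g)$ be linear in the function $g(H_t)$. Set $m_{T+1}(V,\cdot)=Y$. The parameter and the regressions are
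$$
\theta_0=\mathbb E_0\{m_1(V,f_1)\},\qquad f_t(H_t)=\mathbb E_t\{m_{t+1}(V,f_{t+1})\mid H_t\},\quad t=1,\dots,T.
$$

From now on the arguments $V$ and $H_t$ are suppressed. A *placeholder* for period $t$ is a function of $H_t$ with finite variance under $\mathbb E_t$. Two conventions are implicit in CNSS and retained here. The regressions have finite variance, which their proof uses when it applies Assumption 1 below to $\tilde f_t-f_t$. Identities are asserted for those placeholders at which their terms are integrable.

By iterated expectations, the definition of $f_t$ says that for every placeholder $\tilde a_t$,
$$
\mathbb E_t(\tilde a_tf_t)=\mathbb E_t\{\tilde a_t\,m_{t+1}(f_{t+1})\}. \tag{1}
$$

## 3 Orthogonality by cancellation

### 3.1 Intuition: Five terms for the surrogate formula

In Example 1, with representers $a_1(X,D)$ and $a_2(X,S)$, the estimating equation of CNSS multiplies out to
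$$
\mathbb E\{f_1(X,1)-f_1(X,0)\}-\mathbb E_{\rm exp}(a_1f_1)+\mathbb E_{\rm exp}(a_1f_2)-\mathbb E_{\rm obs}(a_2f_2)+\mathbb E_{\rm obs}(a_2Y).
$$
Replace one function by a placeholder, and keep the other three at their true values.

| Function replaced | Terms containing it | These terms cancel by the definition of |
|---|---|---|
| $f_1$ | first and second | $a_1$ |
| $a_1$ | second and third | $f_1$ |
| $f_2$ | third and fourth | $a_2$ |
| $a_2$ | fourth and fifth | $f_2$ |

In every row, the placeholder drops out of the sum.

### 3.2 This work: Neighboring terms cancel

The only assumption is that of CNSS.

**Assumption 1** (Existence). Set $a_0=1$. For $t=1,\dots,T$, there is a function $a_t(H_t)$ with finite variance such that for every placeholder $\tilde f_t$,
$$
\mathbb E_{t-1}\{a_{t-1}\,m_t(\tilde f_t)\}=\mathbb E_t(a_t\tilde f_t). \tag{2}
$$

For lists $\tilde f=(\tilde f_1,\dots,\tilde f_T)$ and $\tilde a=(\tilde a_1,\dots,\tilde a_T)$, define
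$$
\mathcal M(\tilde f,\tilde a)=\mathbb E_0\{m_1(\tilde f_1)\}+\sum_{t=1}^T\mathbb E_t\big[\tilde a_t\{m_{t+1}(\tilde f_{t+1})-\tilde f_t\}\big].
$$
Neyman orthogonality means that $\mathcal M$ has derivative zero at $(f,a)$ when any one of its $2T$ arguments moves along a line toward a placeholder.

**Theorem 1** (Recursive orthogonality; CNSS, Theorem 1). *Under Assumption 1, $\mathcal M(f,a)=\theta_0$, and this value is unchanged when any one argument is replaced by a placeholder. In particular, the estimating equation $\theta_0=\mathcal M(f,a)$ is Neyman orthogonal.*

The proof uses equations (1) and (2) and nothing else. None of these $2T$ equations can be spared: the derivative of $\mathcal M$ in a given argument is, up to sign, the difference between the two sides of the corresponding equation.

### 3.3 Mixed bias and extensions

Theorem 1 also determines what happens when all arguments move together.

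**Corollary 1** (Mixed bias; CNSS, Lemma 1). *Suppose Assumption 1 holds. Write $\Delta f_t=\tilde f_t-f_t$ and $\Delta a_t=\tilde a_t-a_t$. Then*
$$
\mathcal M(\tilde f,\tilde a)-\theta_0=\sum_{t=1}^{T-1}\mathbb E_t\{\Delta a_t\,m_{t+1}(\Delta f_{t+1})\}-\sum_{t=1}^{T}\mathbb E_t(\Delta a_t\,\Delta f_t).
$$

Scaling every increment by $\kappa$ scales the right side by $\kappa^2$. Hence orthogonality holds for joint perturbations as well.

**Remark 1** (Instruments). Appendix D of CNSS defines $f_t$ by $\mathbb E_t\{m_{t+1}(f_{t+1})-f_t\mid Z_t\}=0$ and uses weights $b_t(Z_t)$. Then (1) holds for placeholders that are functions of $Z_t$. Their existence assumption gives (2) with $b$ in place of $a$, by iterated expectations. The proof of Theorem 1 therefore applies word for word.

**Remark 2** (Nonlinear formulas). Appendix C of CNSS allows nonlinear $m_t$ and defines $\theta_0$ by $\mathbb E_0\{m_1(f_1,\theta_0)\}=0$. It assumes that the two sides of (2) have the same directional derivatives at $f_t$. The two terms containing $f_t$ then cancel to first order, and the two containing $a_t$ still cancel exactly. This gives orthogonality. Removing the latter pairs leaves only the first term, which gives identification.

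## 4 Estimating the recursive representer

### 4.1 Estimation over a generic function space

Let $\|g\|_t^2=\mathbb E_t(g^2)$, and let $\hat{\mathbb E}_t$ average over $n_t$ independent draws from the period $t$ measure. The samples for different periods may overlap. When a sample is a random subgroup of a larger one, statements about it are read conditionally on membership in that subgroup.

**Algorithm 1** (Recursive Riesz regression; CNSS). Given a function space $\mathcal A$, set $\hat a_0=1$ and compute, for $t=1,\dots,T$,
$$
\hat a_t\in\operatorname*{argmin}_{\tilde a\in\mathcal A}\Big[\hat{\mathbb E}_t(\tilde a^2)-2\hat{\mathbb E}_{t-1}\{\hat a_{t-1}m_t(\tilde a)\}\Big].
$$

### 4.2 Elementary rate analysis

Let $\varepsilon_i$ be independent random signs. A class $\mathcal G$ has *critical radius* $\delta>0$ under $\mathbb E_t$ if
$$
\mathbb E\sup_{g\in\mathcal G:\,\|g\|_t\le\delta}\Big|\frac1{n_t}\sum_{i=1}^{n_t}\varepsilon_ig(V_i)\Big|\le\delta^2 .
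$$
To avoid measurability issues, all suprema are taken to be determined by countable subclasses.

**Assumption 2** (Continuity). For some $\bar M\ge1$, $\|m_t(g)\|_{t-1}\le\bar M\|g\|_t$ for $t=1,\dots,T$ and all placeholders $g$.

**Assumption 3** (Critical radii). Each $a_t$ with $t\geq 1$ lies in $\mathcal A$. With $\tilde a_0=1$, the classes
$$
\mathcal F_t=\{\kappa(\tilde a_t-a_t)\},\qquad \mathcal F_t'=\{\kappa\,\tilde a_{t-1}\,m_t(\tilde a_t-a_t)\},
$$
indexed by $\tilde a_t,\tilde a_{t-1}\in\mathcal A$ and $\kappa\in[0,1]$, have critical radii $\delta_t$ under $\mathbb E_t$ and $\delta_t'$ under $\mathbb E_{t-1}$, respectively. All functions in $\mathcal A$, $\mathcal F_t$, and $\mathcal F_t'$ are bounded in absolute value by $\bar a\ge1$.

These are the conditions of CNSS without their requirement that $\delta_t^2\ge c\ln\ln(n_t)/n_t$.

**Theorem 2** (Recursive estimation error). *Suppose Assumptions 1, 2, and 3 hold. For $\eta\in(0,1)$, put*
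$$
\rho_t=\Big\{\delta_t^2+\frac{\ln(T/\eta)}{n_t}\Big\}^{1/2},\qquad \rho_t'=\Big\{(\delta_t')^2+\frac{\ln(T/\eta)}{n_{t-1}}\Big\}^{1/2}.
$$
*With probability at least $1-\eta$, for all $t=1,\dots,T$,*
$$
\|\hat a_t-a_t\|_t\le200\,\bar a\bar M(\rho_t+\rho_t')+4\bar M\|\hat a_{t-1}-a_{t-1}\|_{t-1}.
$$

Both displays in Theorem 2 of CNSS follow. With $C=320000$, squaring gives
$$
\|\hat a_t-a_t\|_t^2\le C(\bar a\bar M)^2\Big\{\max(\delta_t,\delta_t')^2+\frac{\ln(T/\eta)}{\min(n_t,n_{t-1})}+\|\hat a_{t-1}-a_{t-1}\|_{t-1}^2\Big\}.
$$
Iterating from $\hat a_0=a_0$ gives
$$
\|\hat a_t-a_t\|_t^2\le T\{C(\bar a\bar M)^2\}^T\Big\{\max_{1\le s\le T}\max(\delta_s,\delta_s')^2+\frac{\ln(T/\eta)}{\min_{0\le s\le T}n_s}\Big\}.
$$

## 5 Discussion: Remove the brackets

The usual form of the estimating equation brackets each regression with its outcome. That form displays the cancellations in (1) and hides those in (2), so regressions and representers seem to need different arguments. Without the brackets they play the same role, and orthogonality can be read off the formula.

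This note does not revisit asymptotic normality. The inference corollary of CNSS follows from Theorem 1 under their product rate and variance conditions, exactly as in their paper.

## References

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*.

Balkus, S. V., Testa, C., and Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61.

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

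Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K., and Robins, J. M. (2022). Locally robust semiparametric estimation. *Econometrica*, 90.

Chernozhukov, V., Newey, W. K., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, draft of July 2026.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*, 51.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, 1.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31.

Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika*, 108.

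Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors: Equivalences in recursive causal estimation. arXiv:2606.29009.

Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126.

Tang, Z., Feng, Y., Li, L., Zhou, D., and Liu, Q. (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*. arXiv:1910.07186.

# Proofs

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Remove the brackets:
$$
\mathcal M=\mathbb E_0\{m_1(f_1)\}-\mathbb E_1(a_1f_1)+\mathbb E_1\{a_1m_2(f_2)\}-\cdots-\mathbb E_T(a_Tf_T)+\mathbb E_T(a_TY). \tag{3}
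$$
The $k$th function in the list $f_1,a_1,\dots,f_T,a_T$ occurs only in terms $k$ and $k+1$, which have opposite signs. With a placeholder in its place, those two expectations are the two sides of (2) if the function is $f_t$, and of (1) if it is $a_t$. They cancel, so $\mathcal M$ is constant in that argument, and its derivative there is zero. Taking the placeholder to be the true function shows that each expectation in (3) equals the next. All $2T+1$ of them therefore equal the first, and $\mathcal M(f,a)=\theta_0-\theta_0+\cdots+\theta_0=\theta_0$. ∎

### A.2 Proof of Corollary 1

Each term of (3) contains at most two arguments and is linear in each. Substitute $f+\Delta f$ and $a+\Delta a$, and expand. The terms with no increment sum to $\theta_0$. The terms containing only one given increment sum to the effect of changing that argument alone, which is zero by Theorem 1. The terms with two increments form the stated expression. ∎

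## B Proofs for Section 4

### B.1 Concentration by induction

In this subsection, $X_1,\dots,X_n,X_1',\dots,X_n'$ are independent and identically distributed, and $\hat{\mathbb E}$ averages over $X_1,\dots,X_n$. For a uniformly bounded class $\mathcal G$, write
$$
U(\mathcal G)=\sup_{g\in\mathcal G}(\hat{\mathbb E}-\mathbb E)g,\qquad R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(X_i).
$$
Two textbook facts are used (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).

- *Symmetrization:* $\mathbb E\,U(\mathcal G)\le2R(\mathcal G)$.
- *Contraction:* if $\varphi(x,\cdot)$ is $L$-Lipschitz on the range of $\mathcal G$ for every $x$, then $R(\{x\mapsto\varphi(x,g(x)):g\in\mathcal G\})\le L\,R(\mathcal G)$.

**Lemma B.1** (Exponential moment). *Let $\mathcal H$ be a finite class with $|h(x)-h(x')|\le1$ for all $h,x,x'$. Then*
$$
\ln\mathbb E\exp\Big\{\max_{h\in\mathcal H}\sum_{i=1}^nh(X_i)\Big\}\le\mathbb E\max_{h\in\mathcal H}\sum_{i=1}^n\big[h(X_i)+\{h(X_i)-h(X_i')\}^2\big].
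$$

*Proof.* For $k=0,\dots,n$, define
$$
Z_k=\max_{h\in\mathcal H}\Big[\sum_{i=1}^nh(X_i)+\sum_{i>k}\{h(X_i)-h(X_i')\}^2\Big],\qquad F_k=\mathbb E(Z_k\mid X_1,\dots,X_k).
$$
The claim is $\mathbb Ee^{F_n}\le e^{F_0}$. It suffices to fix $k\ge1$, condition throughout on $X_1,\dots,X_{k-1}$, and show $\ln\mathbb Ee^{F_k}\le F_{k-1}$.

Let $h^*$ attain the maximum in $Z_k$, and put $W=h^*(X_k)-h^*(X_k')$. Let $Z_k'$ and $F_k'$ be $Z_k$ and $F_k$ with $X_k$ replaced by $X_k'$. Evaluating the maxima that define $Z_k'$ and $Z_{k-1}$ at $h^*$ gives
$$
Z_k-Z_k'\le W,\qquad Z_k+W^2\le Z_{k-1}.
$$
Since $Z_k$ does not involve $X_k'$, the first inequality implies $F_k-F_k'\le\mathbb E(W\mid X_k,X_k')\le1$. As $F_k'$ is an independent copy of $F_k$, it follows that $|F_k-\mathbb EF_k|\le1$ and, by Jensen's inequality,
$$
\operatorname{Var}(F_k)=\mathbb E\{(F_k-F_k')_+^2\}\le\mathbb E(W^2).
$$
Finally, $e^u\le1+u+u^2$ for $|u|\le1$, so
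$$
\ln\mathbb Ee^{F_k}\le\mathbb EF_k+\operatorname{Var}(F_k)\le\mathbb E(Z_k+W^2)\le\mathbb EZ_{k-1}=F_{k-1}.\qquad∎
$$

**Lemma B.2** (Deviation bound). *Suppose $|g|\le B$ and $\mathbb E(g^2)\le\sigma^2$ for all $g\in\mathcal G$. For $0<\lambda\le1/(2B)$ and $x>0$, with probability at least $1-e^{-x}$,*
$$
U(\mathcal G)\le10R(\mathcal G)+4\lambda\sigma^2+\frac{x}{\lambda n}.
$$

*Proof.* Abbreviate $U=U(\mathcal G)$ and $R=R(\mathcal G)$, and first let $\mathcal G$ be finite. Symmetrization and contraction give $\mathbb EU\le2R$ and $\mathbb E\sup_g\hat{\mathbb E}(g^2)\le\sigma^2+4BR$. Apply Lemma B.1 to the functions $h=\lambda(g-\mathbb Eg)$, and use $(u-v)^2\le2u^2+2v^2$:
$$
\frac1{\lambda n}\ln\mathbb Ee^{\lambda nU}\le\mathbb EU+4\lambda\,\mathbb E\sup_g\hat{\mathbb E}(g^2)\le10R+4\lambda\sigma^2 .
$$
Monotone convergence extends this bound to countable classes. Markov's inequality completes the proof. ∎

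### B.2 Proof of Theorem 2

Put $K=\bar a\bar M$. For a given $t$, put $r=100K\rho_t$ and $r'=100K\rho_t'$.

**1. Control three processes at one radius.** Define
$$
\begin{aligned}
\mathcal G_1&=\{-g^2:g\in\mathcal F_t,\ \|g\|_t\le r\},\\
\mathcal G_2&=\{-a_tg:g\in\mathcal F_t,\ \|g\|_t\le r\},\\
\mathcal G_3&=\{g\in\mathcal F_t':\|g\|_{t-1}\le Kr'\}.
\end{aligned}
$$
The first two classes are evaluated on sample $t$, and the third on sample $t-1$. The claim is that with probability at least $1-\eta$, for all $t$,
$$
U(\mathcal G_1)\le r^2/2,\qquad U(\mathcal G_2)\le r^2/2,\qquad U(\mathcal G_3)\le(r')^2/2. \tag{4}
$$

The classes $\mathcal F_t$ and $\mathcal F_t'$ are closed under multiplication by $\kappa\in[0,1]$. If such a class has critical radius $\delta$, then its ball of radius $u\ge\delta$ has $R\le u\delta$, because multiplication by $\delta/u$ maps that ball into the ball of radius $\delta$. Together with contraction, this shows that Lemma B.2 applies to $\mathcal G_1$ and $\mathcal G_2$ with
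$$
B=K^2,\qquad\sigma=Kr,\qquad R\le2Kr\rho_t=r^2/50 .
$$
Take $\lambda=1/(25K^2)$ and $x=3\ln(T/\eta)$. For each of these two classes, except with probability $(\eta/T)^3$,
$$
U\le\frac{r^2}{5}+\frac{4r^2}{25}+75K^2\rho_t^2<\frac{r^2}2 .
$$
The same computation holds for $\mathcal G_3$ with $(r',\rho_t')$ in place of $(r,\rho_t)$.

If $\eta/T\le1/2$, the total failure probability is at most $3T(\eta/T)^3\le\eta$. Otherwise $T=1$ and $\eta>1/2$. In that case, each $U$ is nonnegative with mean at most $2R$, so Markov's inequality bounds the total failure probability by $3\cdot2/25<\eta$. This proves (4).

**2. Rescale the error.** Work on the event (4). Write $\Delta_t=\hat a_t-a_t$ and $s=\|\Delta_t\|_t$. If $s\le\max(r,r')$, the desired bound holds. Otherwise $(r/s)\Delta_t$ belongs to $\mathcal F_t$ and has norm $r$, and $(r'/s)\,\hat a_{t-1}m_t(\Delta_t)$ belongs to $\mathcal G_3$ by Assumption 2. Therefore (4) gives
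$$
\hat{\mathbb E}_t(\Delta_t^2)\ge\frac{s^2}2,\qquad(\mathbb E_t-\hat{\mathbb E}_t)(a_t\Delta_t)\le\frac{sr}2,\qquad(\hat{\mathbb E}_{t-1}-\mathbb E_{t-1})\{\hat a_{t-1}m_t(\Delta_t)\}\le\frac{sr'}2 .
$$

**3. Compare the losses.** The objective in Algorithm 1 is no larger at $\hat a_t$ than at $a_t$. Combining this fact with the previous step,
$$
\begin{aligned}
\frac{s^2}2\le\hat{\mathbb E}_t(\Delta_t^2)
&\le2\hat{\mathbb E}_{t-1}\{\hat a_{t-1}m_t(\Delta_t)\}-2\hat{\mathbb E}_t(a_t\Delta_t)\\
&\le s(r+r')+2\mathbb E_{t-1}\{\hat a_{t-1}m_t(\Delta_t)\}-2\mathbb E_t(a_t\Delta_t)\\
&=s(r+r')+2\mathbb E_{t-1}\{\Delta_{t-1}m_t(\Delta_t)\}\\
&\le s(r+r')+2\bar Ms\,\|\Delta_{t-1}\|_{t-1}.
\end{aligned}
$$
The equality is (2). The last line uses the Cauchy–Schwarz inequality and Assumption 2. Dividing by $s/2$ gives
$$
s\le200K(\rho_t+\rho_t')+4\bar M\|\Delta_{t-1}\|_{t-1}.\qquad∎
$$
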